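# When Does Semi-Supervised Learning with Pseudo-Labelers Work? A Sharp Phase Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training on pseudo-labeled data can produce a network far more accurate than its pseudo-labeler. Kou, Chen, Cao and Gu (2023) studied this effect for a two-layer $\mathrm{ReLU}^q$ convolutional network on signal-noise data. Their guarantee assumes signal-to-noise ratio $d^{-\epsilon}$ with $\epsilon<1/8$ and $\Omega(d^{4\epsilon})$ unlabeled examples. We find the exact exponents in the same model. With $d^{\nu}$ examples and an initialization between the mean-field and kernel scalings, the outcome is decided by the smallest of $q\epsilon$, $\nu$ and $1$. If it is $q\epsilon$, every pseudo-labeler that beats chance by a constant on both classes leads to vanishing test error. If it is $\nu$, the network does no better than chance, even with true labels. If it is $1$, the type of error matters: independent label flips are corrected, while a linear pseudo-labeler of equal accuracy leaves constant error throughout training. The positive results also cover smaller initializations and pseudo-labelers whose accuracy tends to $1/2$.

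## 1 Introduction

Labels are expensive, whereas raw inputs are often plentiful. Pseudo-labeling (Scudder, 1965; Lee, 2013) exploits this imbalance: an imperfect classifier annotates the raw inputs, and a new model is trained on the result. In practice the new model often outperforms the annotator (Xie et al., 2020).

Kou et al. (2023a) explained this through feature learning. In their model, each input has a signal patch and a larger noise patch. A convolutional neural network (CNN) trained on few examples memorizes the noise. With many pseudo-labeled examples it learns the signal first, and a linear probe then attains small test loss. Their theorem is a sufficient condition in a narrow range of noise levels. It leaves open how much unlabeled data is necessary, and whether more data can always compensate for more noise.

We answer both questions for the same data, network and algorithm. Let $n$ be the pre-training sample size, $d$ the patch dimension and $\mathrm{SNR}$ the signal-to-noise ratio. Our contributions are the following.

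- Pre-training succeeds for every pseudo-labeler with accuracy at least $(1+\gamma)/2$ on each class, once $\gamma\min\{n,d\}\,\mathrm{SNR}^q$ and $n\gamma^2$ exceed polylogarithmic factors. The errors may depend arbitrarily on the input, and $n$ may exceed $d$. For $q=3$, this lowers the sample size from $d^{4\epsilon}$ to $\widetilde O(d^{3\epsilon})$ and extends the noise range from $\epsilon<1/8$ to $\epsilon<1/3$.

- Both terms of $\min\{n,d\}$ are necessary. Our lower bounds concern the classification error and hold at every iterate within a polynomial horizon, so early stopping does not avoid them.

- If the errors are independent flips, $\widetilde O(d/\gamma^2)$ examples suffice at every noise level. Thus two equally accurate pseudo-labelers can have opposite outcomes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Asymptotics are as $d\to\infty$, and $\widetilde O$ hides powers of $\log d$. The constants $c,C>0$ may change between lines. A quantity is *negligible* if it is $d^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events hold simultaneously w.o.p.

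## 2 Related Work

**Theory of pseudo-labeling.** Oymak & Gulcu (2021) and Frei et al. (2022) analyzed self-training of linear classifiers in mixture models. Wu & Sahai (2025) showed that a linear student can generalize from a teacher that is asymptotically at chance. Li et al. (2025) studied FixMatch with CNNs. The closest work to ours is Kou et al. (2023a), which we discuss in Section 4. Oh et al. (2025) proved that a ReLU CNN can surpass a trained linear teacher on data with easy and hard signals, assuming $d\gtrsim n$. Our third phase occurs only when $n\gg d$.

**Feature learning by neural networks.** The comparison of signal and noise growth through power-type recursions follows Allen-Zhu & Li (2023). For clean labels and $d\gtrsim n^4$, Cao et al. (2022) found a test-loss transition at $n\,\mathrm{SNR}^q\approx1$. We use their signal-noise decomposition. Theorem 4.4 extends their negative result to the classification error and to $n$ nearly as large as $d$. Kou et al. (2023b) and Han et al. (2025) treated ReLU CNNs under random label flips with $d\gtrsim n^2$. Xiang & Chakraborty (2026) analyzed filter alignment in ReLU CNNs, without addressing test error.

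**Proof techniques.** We adapt leave-one-out trajectories from Ma et al. (2020). Our recursion for Gaussian widths is in the spirit of the chain rule of Maurer (2016). Theorem 4.5 uses lazy training (Chizat et al., 2019) with a comparator argument as in Ji & Telgarsky (2020). Theorem 4.6 combines homogeneity and convexity, as in Cao et al. (2022), with the standard Hellinger bound for likelihood methods (Zhang, 2006).

## 3 Problem Setup and Preliminaries

We keep the data, network and training procedure of Kou et al. (2023a).

### 3.1 Data distribution and pseudo-labelers

**Definition 3.1.** Fix $\mathbf v\in\mathbb R^d$. To sample $(\mathbf x,y)\sim\mathcal D$, draw a uniform sign $y$ and an independent $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_p^2(\mathbf I-\mathbf v\mathbf v^\top/\|\mathbf v\|^2))$. The patches $\mathbf x^{(1)},\mathbf x^{(2)}$ are $y\mathbf v$ and $\boldsymbol\xi$, in either order.

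**Definition 3.2.** A *pre-training sample with advantage* $\gamma\in(0,1]$ consists of $n$ independent triples $(\mathbf x_i,y_i,\widehat y_i)$ with $(\mathbf x_i,y_i)\sim\mathcal D$, $\widehat y_i\in\{\pm1\}$ and
$$\mathbb P(\widehat y_i=y\mid y_i=y)\ge(1+\gamma)/2\qquad\text{for }y=\pm1.$$

The learner sees only $(\mathbf x_i,\widehat y_i)$. The triples need not be identically distributed, so some may be labeled examples with $\widehat y_i=y_i$. Accuracy on each class is also what Lemma A.6 of Kou et al. (2023a) uses.

Two pseudo-labelers with accuracy exactly $p=(1+\gamma)/2$ on each class play a special role.

- *Independent flips:* $\widehat y=y$ with probability $p$, independently of $(\mathbf x,y)$.
- *A linear pseudo-labeler:* for a unit vector $\boldsymbol\theta\perp\mathbf v$ and the standard normal quantile $\theta_0=\Phi^{-1}(p)$,
$$\widehat y=\operatorname{sign}\big\langle\theta_0\mathbf v/\|\mathbf v\|^2+\boldsymbol\theta/\sigma_p,\ \mathbf x^{(1)}+\mathbf x^{(2)}\big\rangle.\tag{3.1}$$

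### 3.2 Semi-supervised learning models

Let $\sigma(z)=[z]_+^q$. Set $s_j=1$ for $j\le m$ and $s_j=-1$ for $m<j\le2m$. The network and its training loss are
$$f_{\mathbf W}(\mathbf x)=\sum_{j=1}^{2m}s_j\big[\sigma(\langle\mathbf w_j,\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_j,\mathbf x^{(2)}\rangle)\big],\qquad L(\mathbf W)=\frac1n\sum_{i=1}^n\ell(\widehat y_if_{\mathbf W}(\mathbf x_i)),$$
where $\ell(z)=\log(1+e^{-z})$. The filters $\mathbf w_j^{(0)}\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$ are independent of each other and of the data. Pre-training with weight decay $\lambda\ge0$ runs
$$\mathbf W^{(t+1)}=(1-\eta\lambda)\mathbf W^{(t)}-\eta\nabla L(\mathbf W^{(t)}).$$
The test error is $\operatorname{err}(\mathbf W)=\mathbb P_{\mathcal D}(yf_{\mathbf W}(\mathbf x)\le0)$.

**Downstream task.** Given $K=O(1)$ pre-trained networks $f_k$, the linear probe is $\sum_ka_kf_k$. It is trained from $\mathbf a=\mathbf 0$ by gradient descent with step $\eta'$ on the average logistic loss of $n_{\rm l}$ labeled examples. Each of these either belongs to the pre-training samples or is a fresh draw from $\mathcal D$.

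## 4 Main Results

Three quantities organize the results:
$$\mathrm{SNR}=\frac{\|\mathbf v\|}{\sigma_p\sqrt d},\qquad\zeta=\sigma_0\sigma_p\sqrt d,\qquad\tau_0=\frac1{\sigma_0^{q-2}\|\mathbf v\|^q}.$$
Here $\zeta$ is the initial size of a pre-activation on a noise patch, and $\tau_0$ is the time scale of signal learning. All theorems assume the following condition.

**Condition 4.1.** The numbers $q>2$ and $\epsilon>0$ are constants, $\|\mathbf v\|^2=\Theta(d)$ and $\sigma_p=\Theta(d^\epsilon)$. The width satisfies $\log^2d\le m\le\operatorname{polylog}(d)$. The initialization satisfies $\sqrt m\,\zeta^q\log^{q+2}d\le\gamma$. The quantities $n$, $1/\sigma_0$ and $1/\eta$ are at most polynomial in $d$.

Thus $\mathrm{SNR}=\Theta(d^{-\epsilon})$. The bound on $\zeta$ makes the initial output small compared with $\gamma$.

**Theorem 4.2** (Pre-training). Suppose that
$$\gamma\min\{n,d\}\,\mathrm{SNR}^q\ge m^3\log^qd,\qquad n\gamma^2\ge\log^2d,$$
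and that $\eta\le1/(\|\mathbf v\|^2\log^2d)$ and $\lambda\le\gamma/(32\tau_0)$. Let $C_q=2^{q+4}/(q-2)$. For every pre-training sample with advantage $\gamma$, w.o.p. $\operatorname{err}(\mathbf W^{(t)})$ is negligible for all $t$ with
$$\frac{C_q}{\gamma}\le\frac{\eta t}{\tau_0}\le\frac{\min\{n,d\}\,\mathrm{SNR}^q}{m^3\log^{q-2}d}.\tag{4.1}$$

**Theorem 4.3** (Downstream). Let each $f_k$ be an iterate covered by Theorem 4.2, and let $n_{\rm l},\eta'$ and $t\ge1$ be at most polynomial in $d$. W.o.p., if both classes occur among the labeled examples, the probe after $t$ steps has zero training error, negligible test error, and test loss at most
$$\Big(1+\frac{\gamma^2\eta't}{140\,n_{\rm l}}\Big)^{-3/5}+d^{-\omega(1)}.$$

So one label per class suffices downstream. Since $\gamma$ may vanish, the pseudo-labeler can itself be built from one separate example $(\mathbf x_0,y_0)$. The linear classifier with filter $y_0(\mathbf x_0^{(1)}+\mathbf x_0^{(2)})$ has accuracy $\Phi(\|\mathbf v\|^2/(\sigma_p\|\boldsymbol\xi_0\|))$ on each class. For $q=3$ and $1/4<\epsilon<3/10$, this is only $1/2+\Theta(d^{1/2-2\epsilon})$. Theorem 4.2 turns it into negligible error with $\widetilde O(d^{5\epsilon-1/2})$ unlabeled examples.

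The next two theorems show that neither term of $\min\{n,d\}$ can be improved by a power of $d$.

**Theorem 4.4** (Too few examples). Let $\lambda=0$, $\eta\le n/(m^{2q}\sigma_p^2d)$, and $n\le d^\nu$ for a constant $\nu<\min\{q\epsilon,1\}$. There is $c_0=c_0(q,\epsilon,\nu)>0$ with the following property. Suppose that either

(a) $\zeta\ge d^{-c_0}$, or

(b) $\zeta\ge d^{\nu-1/2+c}$ for some constant $c>0$.

Then for every pre-training sample, including one with true labels, and every constant $A$, w.o.p. $\operatorname{err}(\mathbf W^{(t)})\ge1/2-o(1)$ for all $t\le d^A$.

**Theorem 4.5** (Linear pseudo-labeler). Let $\lambda=0$, $q\epsilon>1$, $m\zeta^q\ge\log^{3q+1}d$, and $n\ge d^\nu$ for a constant $\nu>1$. Let all labels come from (3.1) with $p\le3/5$. For every constant $A$ there is a constant $A'$ such that, if $\eta\le d^{-A'}$, then w.o.p. $\operatorname{err}(\mathbf W^{(t)})\ge1/10$ for all $t$ with $\eta t\le d^A$.

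The obstruction disappears when the errors are independent of the input.

**Theorem 4.6** (Independent flips). Let $\lambda=0$, and let all labels be independent flips with $p\le1-1/d$. For every constant $A$ there is a constant $A'$ such that, if $\eta\le d^{-A'}$, then w.o.p., for all $t\ge1$ with $\eta t\le d^A$,
$$\operatorname{err}(\mathbf W^{(t)})\le\widetilde O\Big(\frac1{\gamma^2}\Big(\frac dn+\frac{\tau_0+\sigma_0^2d}{\eta t}\Big)\Big).$$

To combine the theorems, fix $p\in(1/2,3/5]$ and take $m\ge\log^{12q+4}d$, $\zeta^q=m^{-3/4}$, $\lambda=0$ and a small inverse-polynomial $\eta$. This initialization lies between the mean-field scaling $\zeta^q=m^{-1}$ and the kernel scaling $\zeta^q=m^{-1/2}$. It meets every initialization requirement above. For $n=d^\nu$ we obtain the following diagram.

| Smallest of $q\epsilon,\nu,1$ | Outcome of pre-training |
|---|---|
| $q\epsilon$ | Error $o(1)$ for every pseudo-labeler |
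| $\nu$ | Error at least $1/2-o(1)$ for every pseudo-labeler |
| $1$ | Error $o(1)$ for independent flips, but at least $1/10$ for (3.1) |

With independent flips, the critical sample exponent is therefore $\min\{q\epsilon,1\}$. For a worst-case pseudo-labeler it is $q\epsilon$ when $\epsilon<1/q$, and no polynomial sample size suffices when $\epsilon>1/q$.

**Comparison with Kou et al. (2023a).** That paper takes $\sigma_0=\Theta(d^{-3/4})$, constant $\gamma$ and $\epsilon<1/8$. Its stopping time and experiments correspond to $q=3$. In that case $\tau_0=\Theta(d^{-3/4})$, and its initialization, step size and weight decay are all allowed by Theorem 4.2. Hence $\widetilde O(d^{3\epsilon})$ examples suffice in its setting, and Theorem 4.4(b) shows that this exponent is optimal there. Theorem 4.4(b) also shows that $d^{4\epsilon}$ examples fail when $q>4$ and $\epsilon<1/12$, so the earlier statement needs a restriction on $q$.

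## 5 Proof Sketch

Rescaling $(\mathbf x,\mathbf W,\eta,\lambda)$ to $(\mathbf x/\sigma_p,\sigma_p\mathbf W,\sigma_p^2\eta,\lambda/\sigma_p^2)$ leaves all outputs unchanged. From now on we therefore take $\sigma_p=1$, so that $\tau_0=\zeta^{2-q}/(d\,\mathrm{SNR}^q)$. Put
$$\alpha=\sigma_0\|\mathbf v\|=\zeta\,\mathrm{SNR},\quad B=\zeta\log d,\quad\kappa=\max\{1,d/n\},\quad\varphi=2m(2\alpha\log d)^q.$$
Condition 4.1 gives $B^q=o(\gamma)$ and $\varphi=\widetilde O(\zeta^qd^{-q\epsilon})=o(\gamma)$.

Let $\Lambda_j=\langle\mathbf w_j,\mathbf v\rangle$, let $\mathbf u_j$ be the projection of $\mathbf w_j$ onto $\mathbf v^\perp$, and write $\mathbf U=(\mathbf u_j)_j$. Then
$$yf_{\mathbf W}(\mathbf x)=F_y+yh(\boldsymbol\xi),\qquad F_y=y\sum_js_j\sigma(y\Lambda_j),\qquad h(\boldsymbol\xi)=\sum_js_j\sigma(\langle\mathbf u_j,\boldsymbol\xi\rangle).\tag{5.1}$$
With $\psi(z)=1/(1+e^{-z})$, the signal coordinates obey
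$$\Lambda_j^{(t+1)}=(1-\eta\lambda)\Lambda_j^{(t)}+\eta\|\mathbf v\|^2s_j\sum_{y=\pm1}g_y^{(t)}\sigma'(y\Lambda_j^{(t)}),\tag{5.2}$$
where
$$g_y=-\frac{\partial L}{\partial F_y}=\frac1n\sum_{i:y_i=y}\big[\mathbf 1\{\widehat y_i=y\}-\psi(F_y+yh(\boldsymbol\xi_i))\big]\in[-1,1].$$

**Pre-training.** In the next two lemmas, the hypotheses of Theorem 4.2 hold and $T$ is the last iteration allowed by (4.1).

**Lemma 5.1** (Feature learning). W.o.p. the following holds for all $t\le T$ and $y=\pm1$. If $|h^{(s)}(\boldsymbol\xi_i)|\le\gamma/32$ for all $i$ and $s<t$, then $|F_y^{(t)}|\le m$. If also $\eta t\ge C_q\tau_0/\gamma$, then $F_y^{(t)}\ge\gamma/8$.

**Lemma 5.2** (Noise stays small). W.o.p., for all $t\le T$, the bound $|h^{(t)}(\boldsymbol\xi)|\le\gamma/32$ holds at every $\boldsymbol\xi_i$, and it fails with negligible probability at a fresh $\boldsymbol\xi$.

Theorem 4.2 follows at once from these lemmas and (5.1). The difficulty lies in Lemma 5.2. Summing the inner products $\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle$ in absolute value gives only $\min\{n,\sqrt d\}$. We instead remove example $i$ and treat $(F_1,F_{-1})$ as an arbitrary two-dimensional control. The set of all reachable noise weights has small Gaussian width, so the independent vector $\boldsymbol\xi_i$ is nearly orthogonal to all of it.

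**Lower bounds.** Both lower bounds use the following criterion.

**Lemma 5.3** (Chance level). Let $\lambda=0$. W.o.p. the following holds for all $t$.

(i) If $\eta\sum_{s<t}\max_y|g_y^{(s)}|\le\tau_0/\log^qd$, then $|F_{\pm1}^{(t)}|\le\varphi$.

(ii) If also $\max_j\|\mathbf u_j^{(t)}-\mathbf u_j^{(0)}\|\le\zeta/\log^qd$, then $\operatorname{err}(\mathbf W^{(t)})\ge1/2-o(1)$.

In Theorem 4.4, every example is memorized so quickly that both hypotheses hold throughout training. In Theorem 4.5, they hold until the network has imitated the pseudo-labeler using noise patches alone. By then the training loss is too small to be compatible with low test error, and it never rises again.

**Independent flips.** At any noise level, the training loss eventually becomes almost as small as that of the best signal-only predictor. When $n\gg md$, independent flips cannot be fitted through the noise patches, so such a loss forces correct predictions.

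## 6 Conclusion and Future Work

We have located the boundaries of pseudo-label pre-training in the signal-noise model. Unlabeled data dilutes the memorization of individual noise patches, but it cannot dilute a noise direction on which the pseudo-labeler relies. This is why the effective sample size for a worst-case pseudo-labeler saturates at $d$.

Our lower bounds concern this algorithm and are not information-theoretic. They assume no weight decay and an initialization that is not too small, and Theorem 4.5 assumes accuracy at most $3/5$. Removing these restrictions, resolving the logarithmic factors at the boundaries, and finding the optimal dependence on $\gamma$ remain open.

## A Proofs of the Upper Bounds

### A.1 Estimates at initialization

Call $\boldsymbol\xi$ *typical* if the numbers $z_j=\langle\mathbf u_j^{(0)},\boldsymbol\xi\rangle$ satisfy $\max_j|z_j|\le B/2$, at least $m/50$ filters of each sign $s_j$ have $z_j\ge2\zeta$, and $|h^{(0)}(\boldsymbol\xi)|\le\gamma/\log d$. Define the $n\times n$ matrix $\mathbf E$ by $E_{ik}=\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle/d-\mathbf 1\{i=k\}$.

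**Lemma A.1.** The following hold w.o.p.

(i) $\max_j|\Lambda_j^{(0)}|\le\alpha\log d$. For each $y$, some $j$ has $s_j=y$ and $y\Lambda_j^{(0)}\ge\alpha$.

(ii) All $|E_{ik}|$ and all $|\zeta^{-2}\langle\mathbf u_j^{(0)},\mathbf u_k^{(0)}\rangle-\mathbf 1\{j=k\}|$ are at most $\log d/\sqrt d$.

(iii) $\|n^{-1}\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^\top\|\le9\kappa$. If $n<d$, then $\|\mathbf E\|\le\delta:=C\sqrt{n/d}\log d$.

(iv) Every $\boldsymbol\xi_i$ is typical. Given $\mathbf U^{(0)}$, a fresh $\boldsymbol\xi$ is atypical with negligible probability.

*Proof.* Part (i) follows from Gaussian tails and $m\ge\log^2d$, part (ii) from Bernstein's inequality, and part (iii) from Lemma C.1(iii).

For (iv), condition on $\boldsymbol\xi$ with $\|\boldsymbol\xi\|^2=(1+o(1))d$. The $z_j$ are then i.i.d. centered Gaussians with variance $(1+o(1))\zeta^2$. The first two requirements hold w.o.p. because $1-\Phi(2)>1/50$. Next, $h^{(0)}(\boldsymbol\xi)$ is the sum of the $m$ independent symmetric variables $\sigma(z_j)-\sigma(z_{m+j})$, whose absolute values are w.o.p. at most $B^q$. Conditioning on these absolute values, Hoeffding's inequality gives $|h^{(0)}(\boldsymbol\xi)|\le\sqrt mB^q\log d\le\gamma/\log d$ w.o.p. Markov's inequality gives the statement conditional on $\mathbf U^{(0)}$. ∎

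All deterministic arguments below take place on this event.

### A.2 Proof of Lemma 5.1

Since $n\gamma^2\ge\log^2d$, Hoeffding's inequality gives $n^{-1}\sum_{i:y_i=y}\widehat y_iy_i\ge\gamma/4$ for both $y$, w.o.p.

Fix $y$ and write $g=g_y$ and $\mu=\eta\|\mathbf v\|^2\le\log^{-2}d$. Note that $\eta\lambda\le\mu\gamma\alpha^{q-2}/32$. For filters with $y\Lambda_j^{(0)}>0$, put $b_j=y\Lambda_j$ and $\varsigma_j=ys_j$. As long as no $\Lambda_j$ has changed sign, (5.2) reads
$$b_j^{(t+1)}=b_j^{(t)}\big(1-\eta\lambda+q\mu\varsigma_jg^{(t)}(b_j^{(t)})^{q-2}\big),\tag{A.1}$$
and $F_y=P-N$, where $P=\sum_{\varsigma_j=1}b_j^q$ and $N=\sum_{\varsigma_j=-1}b_j^q$. Because $\psi(z)\le\frac12+\frac14[z]_+$, the assumed bound on $h$ gives
$$P\le\frac\gamma4\quad\Longrightarrow\quad g\ge\frac\gamma8-\frac14\Big(\frac\gamma4+\frac\gamma{32}\Big)\ge\frac\gamma{32}.\tag{A.2}$$

*Boundedness.* Let $G_t=\mu\sum_{s<t}g^{(s)}$. We show by induction, for both classes together, that no sign changes, $G_t\ge0$, and $e^{P_t/2}\le t+2$. This holds at $t=0$ since $P_0\le\varphi$. Assume it up to time $t$. Lemma C.2(i) gives
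$$(b_j^{(t)})^{2-q}\ge(b_j^{(0)})^{2-q}-q(q-2)\varsigma_jG_t.\tag{A.3}$$
Thus filters with $\varsigma_j=-1$ do not exceed their initial values, and $N_t\le\varphi$. Also $P_t=O(\log d)$. Every multiplier in (A.1) is therefore $1+o(1)$, so signs are preserved and $P_{t+1}\ge\frac34P_t$.

If $G_t\ge\mu$, then $G_{t+1}\ge0$. Otherwise (A.3) gives $b_j^{(t)}\le2b_j^{(0)}$ for all $j$, since $b_j^{(0)}=o(1)$. Then $P_t\le\varphi$, and (A.2) again yields $G_{t+1}\ge0$.

Finally, $g\le e^{-F_y+\gamma/32}\le2e^{-P}$. Hence
$$P_{t+1}\le P_t\big(1+2q\mu e^{-P_t}P_t^{1-2/q}\big)^q\le P_t+e^{-P_t/2},$$
which gives $e^{P_{t+1}/2}\le e^{P_t/2}+1$. The induction is complete, and $|F_y|=O(\log d)\le m$.

*Growth.* Consider the filter from Lemma A.1(i). While $P\le\gamma/4$, (A.1) and (A.2) show that its value $b\ge\alpha$ increases by at least $\mu\gamma b^{q-1}/32$ per step. By Lemma C.2(ii), each such step consumes at least $2^{-q-4}\mu\gamma$ of the integral $\int_\alpha^\infty x^{1-q}dx=\alpha^{2-q}/(q-2)$. So if $\eta t\ge C_q\tau_0/\gamma$, then $P_s>\gamma/4$ for some $s<t$.

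*Persistence.* A step from $P>\gamma/4$ ends at $P\ge3\gamma/16$. If $3\gamma/16\le P_t\le\gamma/4$, then Bernoulli's inequality and (A.2) give
$$P_{t+1}-P_t\ge\frac{q\mu\gamma}{32}\Big(\sum_{\varsigma_j=1}(b_j^{(t)})^{2q-2}-\alpha^{q-2}P_t\Big)\ge0.$$
Indeed, the sum is at least $P_t(P_t/m)^{1-2/q}$ by Jensen's inequality, and $P_t\ge m\alpha^q$. Hence $P$ stays at least $3\gamma/16$, and $F_y\ge3\gamma/16-\varphi\ge\gamma/8$. ∎

### A.3 Controlled noise dynamics

Define a truncated activation by $\widetilde\sigma(0)=0$ and $\widetilde\sigma'(z)=\sigma'(\min\{z,B\})$. For $F=(F_1,F_{-1})\in\mathbb R^2$, let
$$\widetilde L(\mathbf U,F)=\frac1n\sum_{k}\ell\Big(\widehat y_k\Big[y_kF_{y_k}+\sum_js_j\widetilde\sigma(\langle\mathbf u_j,\boldsymbol\xi_k\rangle)\Big]\Big).$$
Let $\widetilde L_{-i}$ be the same expression without the term $k=i$. Put $\beta=1-\eta\lambda$. For any sequence $\mathbf F=(F^0,F^1,\dots)$, define
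$$\mathbf U^{t+1}[\mathbf F]=\beta\,\mathbf U^t[\mathbf F]-\eta\nabla_{\mathbf U}\widetilde L(\mathbf U^t[\mathbf F],F^t),\qquad\mathbf U^0[\mathbf F]=\mathbf U^{(0)}.$$
Define $\mathbf U_{-i}^t[\mathbf F]$ in the same way from $\widetilde L_{-i}$. When $\mathbf F$ is the sequence produced by training, $\mathbf U^t[\mathbf F]=\mathbf U^{(t)}$ provided that all earlier pre-activations $\langle\mathbf u^s_j[\mathbf F],\boldsymbol\xi_k\rangle$ are at most $B$.

Both $\widetilde L$ and $\widetilde L_{-i}$ satisfy
$$\|\nabla_{\mathbf u_j}\widetilde L\|\le C\sqrt\kappa B^{q-1},\qquad\|\partial_F\nabla_{\mathbf U}\widetilde L\|\le C\sqrt{m\kappa}B^{q-1},\tag{A.4}$$
$$-C\kappa B^{q-2}\mathbf I\preceq\nabla^2_{\mathbf U}\widetilde L\preceq Cm\kappa B^{q-2}\mathbf I.\tag{A.5}$$
The gradient is Lipschitz, and (A.5) holds almost everywhere. For (A.4), use $\widetilde\sigma'\le qB^{q-1}$ and $\|n^{-1}\sum_kx_k\boldsymbol\xi_k\|\le3\sqrt\kappa\max_k|x_k|$. For (A.5), the Hessian form in a direction $(\boldsymbol\Delta_j)_j$ is
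$$\frac1n\sum_k\Big[\ell_k''\Big(\sum_js_j\widetilde\sigma'_{jk}\langle\boldsymbol\Delta_j,\boldsymbol\xi_k\rangle\Big)^2+\ell_k'\widehat y_k\sum_js_j\widetilde\sigma''_{jk}\langle\boldsymbol\Delta_j,\boldsymbol\xi_k\rangle^2\Big],$$
where subscripts indicate evaluation at filter $j$ and example $k$. The first term is nonnegative. Cauchy–Schwarz, $B\le1$ and Lemma A.1(iii) give both bounds.

**Lemma A.2.** Let $\tau=\eta T$. Suppose that $\tau\kappa B^{q-2}\le1$ and $\eta(\lambda+m\kappa B^{q-2})=o(1)$. For all $t\le T$, all $i,j$ and all $\mathbf F,\overline{\mathbf F}$,
$$\|\mathbf u_j^t[\mathbf F]-\beta^t\mathbf u_j^{(0)}\|\le C\tau\sqrt\kappa B^{q-1},\tag{A.6}$$
$$\|\mathbf U^t[\mathbf F]-\mathbf U_{-i}^t[\overline{\mathbf F}]\|_F\le C\tau\sqrt mB^{q-1}\Big(\frac{\sqrt d}n+\sqrt\kappa\max_{s<t}\|F^s-\overline F^s\|\Big).\tag{A.7}$$
The bound (A.6) also holds for $\mathbf U_{-i}^t$.

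*Proof.* Summing the first bound in (A.4) gives (A.6). By (A.5), the update map is $(1+C\eta\kappa B^{q-2})$-Lipschitz in $\mathbf U$. Removing example $i$ changes the gradient by at most $C\sqrt{md}B^{q-1}/n$. The effect of changing $F$ is bounded by (A.4). Unrolling the recursion gives (A.7). ∎

### A.4 Proof of Lemma 5.2

The upper bound in (4.1) says that $\tau\kappa B^{q-2}\le m^{-3}$. Since $\eta\le\tau_0/\log^2d$, we have $T\ge1$ and $\eta\lambda=o(1)$. So Lemma A.2 applies.

Let $\mathcal K=[-m,m]^2$ and fix $i$. Condition on $\mathbf U^{(0)}$ and all other examples, on the event $\|n^{-1}\sum_{k\ne i}\boldsymbol\xi_k\boldsymbol\xi_k^\top\|\le9\kappa$. This event alone implies (A.4)–(A.6) for $\widetilde L_{-i}$, and $\boldsymbol\xi_i$ remains a standard Gaussian vector in $\mathbf v^\perp$. Consider the reachable set
$$\mathcal R_t=\{\mathbf U_{-i}^t[\mathbf F]:F^0,\dots,F^{t-1}\in\mathcal K\}.$$
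Write $\mathsf w(\mathcal S)=\mathbb E\sup_{\mathbf s\in\mathcal S}\langle\mathbf g,\mathbf s\rangle$ for the Gaussian width, where $\mathbf g$ is standard Gaussian.

Let $V=-\nabla_{\mathbf U}\widetilde L_{-i}$, $L_1=Cm\kappa B^{q-2}$ and $L_2=C\sqrt{m\kappa}B^{q-1}$. By (A.4) and (A.5),
$$\|V(\mathbf U,F)-V(\mathbf U',F')\|_F^2\le L_1^2\|\mathbf U-\mathbf U'\|_F^2+L_2^2\|F-F'\|^2.$$
Lemma C.1(i) therefore gives $\mathsf w(V(\mathcal R_t\times\mathcal K))\le L_1\mathsf w(\mathcal R_t)+L_2\mathsf w(\mathcal K)$. Since $\mathcal R_{t+1}\subseteq\beta\mathcal R_t+\eta V(\mathcal R_t\times\mathcal K)$ and $\mathsf w(\mathcal K)\le2m$,
$$\mathsf w(\mathcal R_{t+1})\le(1+\eta L_1)\,\mathsf w(\mathcal R_t)+2\eta mL_2.$$
As $\mathsf w(\mathcal R_0)=0$ and $\tau L_1=o(1)$, we obtain $\mathsf w(\mathcal R_t)\le C\tau mL_2\le CBm^{-3/2}$.

The set $\{\mathbf u_j-\beta^t\mathbf u_j^{(0)}:\mathbf U\in\mathcal R_t\}$ has no larger width, and its radius is at most $CBm^{-3}$ by (A.6). By Lemma C.1(ii), applied to $\pm\boldsymbol\xi_i$, w.o.p. all its inner products with $\boldsymbol\xi_i$ are at most $CBm^{-3/2}$ in absolute value. By (A.7) with $\overline{\mathbf F}=\mathbf F$, restoring example $i$ changes them by at most $C\tau\sqrt mB^{q-1}d/n\le CBm^{-5/2}$. A union bound over $i,j,t$ shows that, w.o.p.,
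$$|\langle\mathbf u_j^t[\mathbf F]-\beta^t\mathbf u_j^{(0)},\boldsymbol\xi_i\rangle|\le B/m\quad\text{for all }i,j,\ t\le T\text{ and all }\mathcal K\text{-valued }\mathbf F.\tag{A.8}$$

Now suppose that $\boldsymbol\xi$ is typical and $|\langle\mathbf u_j-\beta^t\mathbf u_j^{(0)},\boldsymbol\xi\rangle|\le B/m$ for all $j$. Then its pre-activations are at most $B$ in absolute value, and homogeneity gives
$$|h(\boldsymbol\xi)|\le\beta^{qt}|h^{(0)}(\boldsymbol\xi)|+2qB^q\le\gamma/32.\tag{A.9}$$

We conclude by induction, taking $\mathbf F$ to be the sequence produced by training. Suppose that $F^{(s)}\in\mathcal K$ for $s<t$. By (A.8), the controlled and true trajectories agree up to time $t$, and (A.9) holds at every $\boldsymbol\xi_i$ up to that time. Lemma 5.1 then gives $F^{(t)}\in\mathcal K$, which closes the induction. For a fresh $\boldsymbol\xi$, Lemma A.1(iv), (A.6) and Gaussian tails give (A.9) except with negligible probability. This proves Lemma 5.2, and with it Theorem 4.2. ∎

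### A.5 Downstream task: proof of Theorem 4.3

Call an example *good* if $|h_k(\boldsymbol\xi)|\le\gamma/32$ for all $K$ networks. Since $F_{k,y}\ge\gamma/8$, a good example satisfies
$$\tfrac34F_{k,y}\le yf_k(\mathbf x)\le\tfrac54F_{k,y}.$$
By Lemma 5.2, w.o.p. all labeled examples are good. Every $a_k$ then increases strictly, so for $t\ge1$ the probe classifies all good examples correctly.

Let $H_y=\sum_ka_kF_{k,y}$. Keeping the contribution of one labeled example of class $y$, and using $-\ell'(z)\ge e^{-z}/2$ for $z\ge0$, we get
$$H_y^{(t+1)}-H_y^{(t)}\ge\frac{\eta'}{n_{\rm l}}\cdot\frac12e^{-5H_y^{(t)}/4}\cdot\frac34\cdot\frac{\gamma^2}{64}.$$
Hence $e^{5H_y^{(t)}/4}\ge1+\gamma^2\eta't/(140n_{\rm l})$. A good test example has loss at most $e^{-3H_y^{(t)}/4}$, which gives the first term of the bound. The other test examples have negligible probability, and the loss has a polynomially bounded second moment. Their contribution is negligible by Cauchy–Schwarz. ∎

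### A.6 Independent flips: proof of Theorem 4.6

We work under Lemma C.3 and enlarge $A'$ when needed. Let $z_*=\log(p/(1-p))\le\log d$ and $L_*=n^{-1}\sum_i\ell(z_*\widehat y_iy_i)$.

*Optimization.* Convexity of $\ell$ and $q$-homogeneity of $f$ give
$$L(\mathbf W)-L_*\le\tfrac1q\langle\nabla L(\mathbf W),\mathbf W\rangle+z_*(g_1+g_{-1}).\tag{A.10}$$
Expanding $\|\mathbf W^{(s+1)}\|_F^2$ and using Lemma C.3,
$$\eta\sum_{s<t}\langle\nabla L(\mathbf W^{(s)}),\mathbf W^{(s)}\rangle\le\tfrac12\|\mathbf W^{(0)}\|_F^2+2\eta=\widetilde O(\sigma_0^2d).$$

For each $y$, take the filter of Lemma A.1(i) and put $b_s=y\Lambda_j^{(s)}$. It satisfies $b_{s+1}=b_s(1+x_s)$, where $x_s=q\eta\|\mathbf v\|^2g_y^{(s)}b_s^{q-2}$. The weights are polynomially bounded, so $|x_s|\le1/2$ for large $A'$, and $b_s$ stays positive. Using $(1+x)^{2-q}\le1-(q-2)x+Cx^2$,
$$0<b_t^{2-q}\le\alpha^{2-q}-q(q-2)\|\mathbf v\|^2\eta\sum_{s<t}g_y^{(s)}+C\eta^2t\|\mathbf v\|^4\max_{s<t}b_s^{q-2}.$$
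For large $A'$ the last term is at most $1\le\alpha^{2-q}$. Thus $\eta\sum_{s<t}g_y^{(s)}\le C\tau_0$. Summing (A.10) and using that the loss is nonincreasing,
$$L(\mathbf W^{(t)})-L_*\le\widetilde O\big((\tau_0+\sigma_0^2d)/(\eta t)\big).\tag{A.11}$$

*Generalization.* Fix $\mathbf W$. Put $\pi=\psi(yf_{\mathbf W}(\mathbf x))$ and $R(\mathbf W)=\mathbb E(p-\pi)^2$. Because the flips are independent of the input,
$$\mathbb E\,e^{[\ell(z_*\widehat yy)-\ell(\widehat yf_{\mathbf W}(\mathbf x))]/2}=\mathbb E\big[\sqrt{p\pi}+\sqrt{(1-p)(1-\pi)}\big]\le1-R(\mathbf W)/4.$$
By independence and Markov's inequality, $R(\mathbf W)\le2(L(\mathbf W)-L_*)+4u/n$ with probability at least $1-e^{-u}$. Take a union bound over the net of Lemma C.3 with $u=\widetilde O(d)$. W.o.p. all iterates then satisfy $R\le2(L-L_*)+\widetilde O(d/n)$.

At a misclassified point, $p-\pi\ge\gamma/2$. Hence $\operatorname{err}\le4R/\gamma^2$, and (A.11) completes the proof. ∎

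## B Proofs of the Lower Bounds

### B.1 Proof of Lemma 5.3

(i) By (5.2) and Lemma C.2(i), every nonzero $\Lambda_j^{(t)}$ satisfies
$$|\Lambda_j^{(t)}|^{2-q}\ge(\alpha\log d)^{2-q}-q(q-2)\alpha^{2-q}/\log^qd\ge(2\alpha\log d)^{2-q}.$$
Hence $|F_y^{(t)}|\le\varphi$.

(ii) If $|h(\boldsymbol\xi)|>\varphi$, the prediction is $\operatorname{sign}h(\boldsymbol\xi)$, which is independent of $y$. It suffices to show that $\mathbb P(|h(\boldsymbol\xi)|\le\varphi)=o(1)$.

Let $\mathbf n_j=\mathbf u_j^{(0)}/\|\mathbf u_j^{(0)}\|$ and $\boldsymbol\Delta_k=\mathbf u_k-\mathbf u_k^{(0)}$. By Lemma A.1(ii), the Gram matrix of the $\mathbf n_j$ has norm at most $2$. Thus
$$\sum_{j,k}\langle\boldsymbol\Delta_k,\mathbf n_j\rangle^2\le4m\zeta^2/\log^{2q}d.$$
Call $j$ *regular* if $\sum_k\langle\boldsymbol\Delta_k,\mathbf n_j\rangle^2\le\zeta^2/\log^qd$. All but $o(m)$ indices are regular. A regular $j$ satisfies $\langle\mathbf u_j,\mathbf n_j\rangle\ge\zeta/2$ and $\sum_{k\ne j}\langle\mathbf u_k,\mathbf n_j\rangle^2\le3\zeta^2/\log^qd$.

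For regular $j$, consider the convex set
$$\Omega_j=\{\boldsymbol\xi:\langle\mathbf u_j,\boldsymbol\xi\rangle\ge\zeta,\ \max_k|\langle\mathbf u_k,\boldsymbol\xi\rangle|\le B\}.$$
On $\Omega_j$, the second derivative of $h$ in the direction $\mathbf n_j$ has absolute value at least
$$q(q-1)\big(\zeta^q/4-3B^{q-2}\zeta^2/\log^qd\big)\ge\zeta^q/4.$$
Apply Lemma C.2(iii) on each line parallel to $\mathbf n_j$. Since the Gaussian density is bounded,
$$\mathbb P(\boldsymbol\xi\in\Omega_j,\ |h(\boldsymbol\xi)|\le\varphi)\le C\sqrt{\varphi/\zeta^q}=\widetilde O(d^{-q\epsilon/2}).$$
Except with negligible probability, $\boldsymbol\xi$ is typical and $\max_k|\langle\boldsymbol\Delta_k,\boldsymbol\xi\rangle|\le\zeta$. It then lies in $\Omega_j$ for some regular $j$. A union bound over $j$ finishes the proof. ∎

### B.2 Memorization of a single example

Let $M(\mathbf z)=\sum_{j=1}^{2m}\varsigma_j\sigma(z_j)$, where $m$ of the signs $\varsigma_j$ are $1$ and $m$ are $-1$. Fix $\bar\eta\le m^{-2q}$, $\bar e=\zeta m^{-q}$ and $T\le d^{O(1)}$. Consider the recursion
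$$\mathbf r^{t+1}=\mathbf r^t+\bar\eta c_t\nabla M(\mathbf r^t+\mathbf e^t),\qquad c_t=-\ell'(\phi^t+M(\mathbf r^t+\mathbf e^t)).\tag{B.1}$$
Assume that $\|\mathbf r^0\|_\infty\le1$, $|M(\mathbf r^0)|\le1$ and $\max_{\varsigma_j=1}r_j^0\ge\zeta$. The inputs are *admissible* if $|\phi^s|\le1$ and $\|\mathbf e^s\|_\infty\le\bar e$.

**Lemma B.1.** There are deterministic weights $\pi_s\ge0$ with $\sum_{s<T}\pi_s\le(m/\zeta)^{C_1}$, where $C_1$ depends only on $q$, such that the following hold whenever the inputs are admissible before time $t\le T$.

(i) $\|\mathbf r^t\|_\infty\le m/2$ and $\bar\eta\sum_{s<t}c_s\le C\zeta^{2-q}$.

(ii) Let $\widetilde{\mathbf r}$ be another solution with the same start and admissible inputs $(\widetilde{\mathbf e},\widetilde\phi)$. If $\|\mathbf r^s-\widetilde{\mathbf r}^s\|\le\bar e$ for all $s<t$, then
$$\|\mathbf r^t-\widetilde{\mathbf r}^t\|\le\sum_{s<t}\pi_s\big(\|\mathbf e^s-\widetilde{\mathbf e}^s\|+|\phi^s-\widetilde\phi^s|\big).$$

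*Proof.* (i) Each $\varsigma_jr_j^s$ is nondecreasing in $s$, and hence so is $M_s=M(\mathbf r^s)\ge-1$. Suppose inductively that $\|\mathbf r^s\|_\infty\le m/2$. On the box $Q_s=\{\mathbf z:\|\mathbf z-\mathbf r^s\|_\infty\le2\bar e\}$ we have $|M(\mathbf z)-M_s|\le4qm^q\bar e\le1$. Therefore, up to absolute constants,
$$-\ell'(\phi+M(\mathbf z))\asymp e^{-M_s}\asymp c_s\qquad(\mathbf z\in Q_s,\ |\phi|\le1).\tag{B.2}$$
Each coordinate moves by at most $1$, and $M_{s+1}-M_s\le2q^2m^{2q-1}\bar\eta c_s\le e^{-M_s}/4$. Thus $e^{M_{s+1}}\le e^{M_s}+1$, and $M_{s+1}=O(\log d)$.

Coordinates with $\varsigma_j=-1$ move only when they exceed $-\bar e$, so they stay in $[-2,1]$. The other coordinates are at least $-1$ and satisfy $\sigma(r_j^{s+1})\le M_{s+1}+m\le2m$. This closes the induction.

Let $X_s=\max_{\varsigma_j=1}r_j^s\in[\zeta,m]$. Since $\bar e\le\zeta/4$, we have $X_{s+1}-X_s\ge c\bar\eta c_sX_s^{q-1}$ and $X_{s+1}\le2X_s$. Lemma C.2(ii) gives
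$$\bar\eta\sum_{s<t}c_s\le C\zeta^{2-q},\qquad\bar\eta\sum_{s<t}c_sX_s^{q-2}\le C\log(m/\zeta).\tag{B.3}$$

(ii) The coordinate attaining $X_s$ gives $M_{s+1}-M_s\ge c\bar\eta\zeta^{2q-2}e^{-M_s}$. Hence
$$c_s\le C/(1+\bar\eta\zeta^{2q-2}s).\tag{B.4}$$
The recursion (B.1) is a gradient step for $\mathcal L(\mathbf z,\phi)=\ell(\phi+M(\mathbf z))$, and
$$\nabla_{\mathbf z}^2\mathcal L=\ell''\,\nabla M\nabla M^\top+\ell'\operatorname{diag}(\varsigma_j\sigma''(z_j)).$$
By (B.2) and $0\le\ell''\le-\ell'$, on $Q_s$ we have $\nabla^2_{\mathbf z}\mathcal L\succeq-Cc_sX_s^{q-2}\mathbf I$. Also, $\|\nabla^2_{\mathbf z}\mathcal L\|$ and $\|\partial_\phi\nabla_{\mathbf z}\mathcal L\|$ are at most $Cm^{2q-1}c_s=o(1/\bar\eta)$ there.

Compare the two updates by first changing the state and then the inputs. All points involved lie in $Q_s$, so
$$\|\mathbf r^{s+1}-\widetilde{\mathbf r}^{s+1}\|\le(1+C\bar\eta c_sX_s^{q-2})\|\mathbf r^s-\widetilde{\mathbf r}^s\|+Cm^{2q-1}\bar\eta c_s\big(\|\mathbf e^s-\widetilde{\mathbf e}^s\|+|\phi^s-\widetilde\phi^s|\big).$$
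By (B.3), the product of the growth factors is at most $(m/\zeta)^C$. By (B.4), we may take $\pi_s=(m/\zeta)^{C}\bar\eta/(1+\bar\eta\zeta^{2q-2}s)$, with $C$ depending only on $q$. These weights have the stated sum because $\log T=o(m)$. ∎

### B.3 Proof of Theorem 4.4

Let $\bar\eta=\eta d/n\le m^{-2q}$ and $T=\lfloor d^A\rfloor$. Gradient descent keeps the weights in the form
$$\mathbf u_j^{(t)}=\mathbf u_j^{(0)}+\frac1d\sum_k\rho_{k,j}^t\boldsymbol\xi_k.$$
Write $\boldsymbol\rho_k=(\rho_{k,j})_j$ and $\mathbf z_k^0=(\langle\mathbf u_j^{(0)},\boldsymbol\xi_k\rangle)_j$. Then $\mathbf r_k^t=\mathbf z_k^0+\boldsymbol\rho_k^t$ solves (B.1) with
$$\varsigma_j=s_j\widehat y_k,\qquad\phi_k^t=\widehat y_ky_kF_{y_k}^{(t)},\qquad\mathbf e_k^t=\sum_lE_{kl}\boldsymbol\rho_l^t.$$
The initial conditions hold because $\boldsymbol\xi_k$ is typical. We prove by induction that, for all $k$,
$$|\phi_k^t|\le\varphi,\qquad\|\mathbf e_k^t\|_\infty\le\bar e/2.\tag{B.5}$$

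Assume (B.5) before time $t$. Lemma B.1(i) gives $\|\boldsymbol\rho_k^s\|_\infty\le m$ for $s\le t$. Since $|g_y|$ is at most the average of the $n$ loss derivatives in absolute value, it also gives
$$\eta\sum_{s<t}\max_y|g_y^{(s)}|\le C\frac nd\zeta^{2-q}=Cn\,\mathrm{SNR}^q\tau_0\le\tau_0/\log^qd.$$
Moreover, in both cases of the theorem, with $c_0$ small,
$$\|\mathbf u_j^{(t)}-\mathbf u_j^{(0)}\|\le2m\sqrt{n/d}\le\zeta/\log^qd.$$
Lemma 5.3 now gives $|\phi_k^t|\le\varphi$ and the claimed error bound at time $t$. It remains to bound $\mathbf e_k^t$.

*Case (b).* Lemma A.1(ii) gives $\|\mathbf e_k^t\|_\infty\le nm\log d/\sqrt d\le\bar e/2$.

*Case (a).* For each $i$, define an auxiliary system as follows. Set $\boldsymbol\rho_i^{-i,t}=\mathbf 0$. For $k\ne i$, let $\mathbf z_k^0+\boldsymbol\rho_k^{-i,t}$ solve (B.1) from $\mathbf z_k^0$, with inputs $\phi=0$ and $\mathbf e_k^{-i,t}=\sum_{l\ne i}E_{kl}\boldsymbol\rho_l^{-i,t}$. This system is independent of $\boldsymbol\xi_i$. So, w.o.p., for all $i,j$ and $t\le T$,
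$$\Big|\sum_{k\ne i}E_{ik}\rho_{k,j}^{-i,t}\Big|\le\Big\|\frac1d\sum_{k\ne i}\rho_{k,j}^{-i,t}\boldsymbol\xi_k\Big\|\log d.\tag{B.6}$$

Let $D_i^t=(\sum_{k\ne i}\|\boldsymbol\rho_k^t-\boldsymbol\rho_k^{-i,t}\|^2)^{1/2}$, and add the statement $\max_iD_i^t\le\bar e$ to the induction. We have $\delta=\widetilde O(d^{(\nu-1)/2})$ and $\sqrt n\varphi=\widetilde O(d^{\nu/2-q\epsilon})$. We can therefore choose $c_0$ so that
$$(m/\zeta)^{C_1}(m^2\delta+\sqrt n\varphi)\le\bar e/2.\tag{B.7}$$
For $s<t$, the induction hypothesis gives
$$\Big(\sum_{k\ne i}\|\mathbf e_k^s-\mathbf e_k^{-i,s}\|^2\Big)^{1/2}\le\|\mathbf E\|\,(D_i^s+\|\boldsymbol\rho_i^s\|)\le m^2\delta\le\bar e/2.$$
The auxiliary inputs are thus admissible, and $\|\boldsymbol\rho_k^{-i,t}\|_\infty\le m$. Apply Lemma B.1(ii) to every $k\ne i$. The weights $\pi_s$ do not depend on $k$, so Minkowski's inequality and (B.7) give $D_i^t\le\bar e$. Finally, by (B.6),
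$$|e_{i,j}^t|\le|E_{ii}|m+\|\mathbf E\|D_i^t+2m\sqrt{n/d}\log d\le m^2\delta\le\bar e/2.$$
This closes the induction. ∎

### B.4 Proof of Theorem 4.5

Here $\kappa=1$, and $\widehat y=\operatorname{sign}(Z+\theta_0y)$ with $Z=\langle\boldsymbol\theta,\boldsymbol\xi\rangle$ and $0<\theta_0\le0.254$. Put
$$\tau_*=\frac{\log d}{m\zeta^{2q-2}},\qquad T=\lceil\tau_*/\eta\rceil.$$
Both $\tau_*$ and $1/\tau_*$ are $\widetilde O(1)$. Enlarging $A$ and $A'$, we may assume that $T\to\infty$ and that Lemma C.3 applies beyond time $T$.

*Step 1: chance level up to time $T$.* We have $\eta T\le\zeta^{2-q}=d\,\mathrm{SNR}^q\tau_0\le\tau_0/\log^qd$. Since $|g_y|\le1$, Lemma 5.3(i) gives $|F_y^{(t)}|\le\varphi$ for $t\le T$.

Let $\mathbf F$ be this sequence. Lemma A.2 applies because $\tau_*B^{q-2}=\log^{q-1}d/(m\zeta^q)=o(1)$ and $\eta$ is polynomially small. The process $\mathbf U_{-i}^t[\mathbf 0]$ is independent of $\boldsymbol\xi_i$. Apply a Gaussian tail bound to its displacement (A.6), and then use (A.7). W.o.p., for all $i,j$ and $t\le T$,
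$$|\langle\mathbf u_j^t[\mathbf F]-\mathbf u_j^{(0)},\boldsymbol\xi_i\rangle|\le C\tau_*B^{q-1}\big(\log d+\sqrt m\,(d/n+\sqrt d\varphi)\big)\le\Delta:=\frac{C\zeta\log^{q+1}d}{m\zeta^q}.\tag{B.8}$$
The last inequality holds because $d/n$ and $\sqrt d\varphi$ are polynomially small.

Since $\Delta\le C\zeta/\log^{2q}d$, the truncation is never active, and $\mathbf U^t[\mathbf F]=\mathbf U^{(t)}$. By (A.6), $\|\mathbf u_j^{(t)}-\mathbf u_j^{(0)}\|\le\Delta$. Lemma 5.3(ii) gives $\operatorname{err}(\mathbf W^{(t)})\ge1/2-o(1)$ for all $t\le T$.

*Step 2: small loss at time $T$.* Let $S=2m\,\mathbb E\sigma'(\zeta G)\asymp m\zeta^{q-1}$, where $G\sim\mathcal N(0,1)$. W.o.p., uniformly in $i$ and $t\le T$,
$$\sum_j\sigma'(\langle\mathbf u_j^{(t)},\boldsymbol\xi_i\rangle)=(1+o(1))S.$$
For $t=0$, condition on $\boldsymbol\xi_i$ and truncate at $B$. Hoeffding's inequality bounds the deviation by $C\sqrt mB^{q-1}\log d$, which is $o(S)$ because $m\ge\log^{3q+1}d$. By (B.8), the later change is $O(mB^{q-2}\Delta)=o(S)$.

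Define $\mathbf U^*$ by $\mathbf u_j^*=\mathbf u_j^{(0)}+7s_j\boldsymbol\theta/S$. Taylor's theorem and (B.8) give
$$h^{(t)}(\boldsymbol\xi_i)+\langle\nabla_{\mathbf U}h^{(t)}(\boldsymbol\xi_i),\mathbf U^*-\mathbf U^{(t)}\rangle=h^{(0)}(\boldsymbol\xi_i)+O(mB^{q-2}\Delta^2)+(7+o(1))Z_i.$$
Here $h^{(0)}(\boldsymbol\xi_i)=o(1)$, and $mB^{q-2}\Delta^2=O(\log^{3q}d/(m\zeta^q))=o(1)$. Since $\ell$ is convex and $1$-Lipschitz, and $|F_y|\le\varphi$, concentration of sample averages gives, w.o.p.,
$$\langle\nabla_{\mathbf U}L(\mathbf W^{(t)}),\mathbf U^{(t)}-\mathbf U^*\rangle\ge L(\mathbf W^{(t)})-\mathbb E\,\ell(7\widehat yZ)-o(1).$$
Up to a null set, $\widehat yZ<0$ exactly when $-\theta_0<yZ<0$. Using $\ell(-x)=\ell(x)+x$ and $\int_0^\infty\ell=\pi^2/12$,
$$\mathbb E\,\ell(7\widehat yZ)\le\sqrt{\frac2\pi}\cdot\frac{\pi^2}{84}+\frac{7\theta_0^2}{2\sqrt{2\pi}}<0.184.$$
Now expand $\|\mathbf U^{(t+1)}-\mathbf U^*\|_F^2$, sum over $t<T$ and use Lemma C.3. Since $\|\mathbf U^{(0)}-\mathbf U^*\|_F^2=98m/S^2=O(\tau_*/\log d)$, we obtain
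$$L(\mathbf W^{(T)})\le0.184+o(1)+\frac{\|\mathbf U^{(0)}-\mathbf U^*\|_F^2+4\eta}{2\eta T}\le0.19.$$

*Step 3: no later recovery.* For $t\ge T$, the loss remains at most $0.19$. Apply Hoeffding's inequality to $\min\{\ell(\widehat yf_{\mathbf W}(\mathbf x)),\log2\}$ on the net of Lemma C.3. W.o.p. its sample and population means differ by $\widetilde O(\sqrt{d/n})=o(1)$ at every iterate. Hence
$$\mathbb P(\widehat yf_{\mathbf W^{(t)}}(\mathbf x)\le0)\le(0.19+o(1))/\log2\le0.28.$$
The network is wrong whenever it agrees with a wrong pseudo-label. Therefore $\operatorname{err}(\mathbf W^{(t)})\ge(1-p)-0.28\ge0.12$. ∎

## C Auxiliary Lemmas

**Lemma C.1** (Gaussian inequalities; see Vershynin, 2018, Chapters 5 and 7).

(i) *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

(ii) If $\mathcal S$ lies in the centered ball of radius $R$, then $\mathbb P(\sup_{\mathbf s\in\mathcal S}\langle\mathbf g,\mathbf s\rangle>\mathsf w(\mathcal S)+Ru)\le e^{-cu^2}$.

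(iii) For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt N$ with probability at least $1-2e^{-cu^2}$.

**Lemma C.2.** Let $b,b'>0$.

(i) If $b'\le b(1+xb^{q-2})$, then $(b')^{2-q}\ge b^{2-q}-(q-2)x$.

(ii) If $b\le b'\le2b$ and $k>0$, then $(b'-b)/b^k\le2^k\int_b^{b'}x^{-k}dx$.

(iii) If a $C^2$ function $H$ has $|H''|\ge\Gamma>0$ on an interval, then $\{|H|\le\varphi\}$ has measure at most $6\sqrt{\varphi/\Gamma}$ in that interval.

*Proof.* Part (i) follows from convexity of $x^{2-q}$, and part (ii) from $x\le2b$ on the range of integration. For (iii), the set $\{|H'|\le\sqrt{\varphi\Gamma}\}$ is an interval of length at most $2\sqrt{\varphi/\Gamma}$. Each of the at most two remaining intervals contributes at most the same amount. ∎

**Lemma C.3** (Small steps). Let $\lambda=0$ and fix a constant $A$. There are constants $A_1,A'$ such that, on the event of Lemma A.1, the following hold for $\eta\le d^{-A'}$ and $\eta t\le d^A$.

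(i) The loss is nonincreasing, $\eta\sum_{s<t}\|\nabla L(\mathbf W^{(s)})\|_F^2\le4$, and $\|\mathbf W^{(t)}\|_F\le d^{A_1}$.

(ii) The ball of radius $d^{A_1}$ has a deterministic net of log-cardinality $\widetilde O(d)$ with the following property. Replacing $\mathbf W$ by a nearest net point changes $f_{\mathbf W}(\mathbf x)$ by at most $1/n$, both at each training input and in $L^1(\mathcal D)$.

*Proof.* Choose $A_1$ with $d^{A_1}\ge\|\mathbf W^{(0)}\|_F+2d^{A/2}+1$. On the ball of this radius, the gradient and Hessian of $L$ have norm at most $d^{A'}$ for some constant $A'$. A step starting at distance at least $1$ from the boundary stays in the ball and lowers $L$ by at least $\frac\eta2\|\nabla L\|_F^2$. Since $L(\mathbf W^{(0)})\le2$, the gradient sum is at most $4$. Cauchy–Schwarz then gives $\|\mathbf W^{(t)}-\mathbf W^{(0)}\|_F\le2\sqrt{\eta t}$, and induction proves (i).

On the same ball, $|f_{\mathbf W}(\mathbf x)-f_{\mathbf W'}(\mathbf x)|\le d^{O(1)}\|\mathbf x\|^q\|\mathbf W-\mathbf W'\|_F$. A net of inverse-polynomial mesh in dimension $2md$ proves (ii). ∎
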